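\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Excluded Minor Theorem for the Secant Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dissipativity analysis of a single feedback loop loses nothing: when the Secant Criterion fails, the loop can be destabilised by scalar linear time-invariant subsystems. We determine which interconnection patterns keep this property for all lengths of their branches. The subsystems are coupled through a real matrix, and are described by bounded disks that contain the origin and have real centres. If an associated signed graph has neither an odd-$K_4$ nor an odd-$K_3^2$ minor, then linear robust stability, the existence of a dissipativity certificate, and a secant like condition on angles are equivalent. Conversely, in a strongly connected network whose disks share one off-centre shape, either minor separates the first two conditions once suitable cascades are inserted and the gain is adjusted. In the limit of long cascades inserted into such a network of $n$ subsystems, the true improvement on the small gain margin is $O(\log n)$ times the certified one, and this order is attained.
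\end{abstract}

\subsection*{Notation}

We identify $\Cx$ with $\R^2$. The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$, and $\angle(p,p')\in[0,\pi]$ is the angle between two non-zero vectors. For a matrix $S$, $\rho(S)$ is the spectral radius, while $|S|$ and $S_+$ are the entrywise absolute value and positive part. LTI stands for linear time-invariant.

\section{Introduction}

A negative feedback loop of $n$ output strictly passive subsystems is stable if the geometric mean of their indices is less than $\sec(\pi/n)$. This is the Secant Criterion \cite{TO78,Thr91,Son06}. Pates \cite{Pat23} placed it, together with the small gain theorem, in a family of criteria parametrised by disks in the complex plane. These criteria combine two properties.
\begin{enumerate}
\item If the criterion fails, some scalar LTI subsystems with the given indices destabilise the loop.
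\item If it holds, there is a diagonal scaling that proves it \cite{AS06,Pat23}. For bounded disks containing the origin, this certificate also gives stability for nonlinear, time-varying and multivariable subsystems.
\end{enumerate}
In a general network these become two different tests. The first is a structured singular value problem \cite{Doy82,PD93}. The second is the linear matrix inequality of Moylan and Hill \cite{MH78} and Vidyasagar \cite{Vid81}, on which compositional stability analysis is built. The second test is tractable, but its failure does not normally show that any scalar LTI subsystems are destabilising. It is therefore natural to ask which networks behave like a single loop.

The two tests are known to agree for at most three subsystems \cite{Doy82}, and for non-negative interconnections \cite{CS16}. For output strictly passive subsystems, the second test has been solved explicitly on trees \cite{BH83}, on a branched pathway \cite{AS08}, and on cactus graphs \cite{Arc11}. Recent phase and scaled relative graph criteria also concern single loops and cacti \cite{CCZCQ,YCQ26}.

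This paper answers the question in terms of the two signed graphs in Figure~\ref{fig:1}. We work with static real interconnections, and with bounded disks that contain the origin and have real centres. Theorem~\ref{thm:1} shows that if neither graph is a minor of the graph of the network, then the two tests agree with each other and with a network version of the Secant Criterion. The size of the network and the gains are arbitrary, and the class allows overlapping loops and incoherent feedforward paths. Theorem~\ref{thm:2} shows that, among strongly connected networks with a common off-centre disk shape, no other pattern is exact for all gains and branch lengths. Theorem~\ref{thm:3} finds the order of the worst possible loss in the limit of long branches.

The graph theory behind Theorem~\ref{thm:1} is due to Gerards \cite{Ger94} and Tanigawa \cite{Tan16}, and the same two minors govern a matrix nullity parameter \cite{AHLH}. Following angles around a loop is Sontag's idea \cite{Son06}, and sign patterns have been used to prove exactness of other semidefinite relaxations \cite{SL14}. Our contributions are the reduction of both stability tests to one problem about angles, the resulting exactness theorem, and the converse theorems.

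\begin{figure}
\centering
\begin{tikzpicture}[thick,v/.style={circle,fill,inner sep=1.8pt}]
\node[v] (a) at (90:1.1) {};
\node[v] (b) at (210:1.1) {};
\node[v] (c) at (330:1.1) {};
\node[v] (o) at (0,0) {};
\draw[dashed] (a)--(b) (b)--(c) (c)--(a) (o)--(a) (o)--(b) (o)--(c);
\begin{scope}[xshift=4cm]
\node[v] (x) at (90:1.1) {};
\node[v] (y) at (210:1.1) {};
\node[v] (z) at (330:1.1) {};
\draw (x)--(y) (y)--(z) (z)--(x);
\draw[dashed] (x) to[bend right] (y) (y) to[bend right] (z) (z) to[bend right] (x);
\end{scope}
\end{tikzpicture}
\caption{\label{fig:1}Odd-$K_4$ (left) and odd-$K_3^2$ (right). Dashed edges are negative.}
\end{figure}

\section{Results}

Section~\ref{sec:1} proves the exactness theorem as a statement about matrices, and Section~\ref{sec:2} translates it into stability criteria. The converse theorems are in Section~\ref{sec:3}. An example is solved in Section~\ref{sec:4}, and Section~\ref{sec:5} identifies familiar networks to which the results apply.

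\subsection{A matrix invertibility result for networks}\label{sec:1}

Consider $n$ subsystems with inputs $u_k$ and outputs $y_k$, connected by
\begin{equation}\label{eq:net}
u=Sy+d,\qquad S\in\R^{n\times n}.
\end{equation}
The $k$th subsystem is described by the closed disk $\Delta_k\subset\Cx$ whose diameter is the interval $[-\alpha_k,\beta_k]$, where
\[
0\leq\alpha_k\leq\beta_k,\qquad\beta_k>0.
\]
Up to changing the sign of $u_k$, these are exactly the disks of \cite{Pat23} that are bounded and contain the origin. Output strict passivity is the case $\alpha_k=0$, and a gain bound is the case $\alpha_k=\beta_k$. The associated supply rate is
\[
\sigma_k(u_k,y_k)=\ip{\beta_ku_k-y_k}{y_k+\alpha_ku_k}.
\]
For $u_k,y_k\in\Cx$, it is non-negative if and only if $y_k=z_ku_k$ for some $z_k\in\Delta_k$.

The \emph{graph} $\Gr$ of the network has an input vertex $k^-$ and an output vertex $k^+$ for each subsystem. These are the same vertex if $\alpha_k=0$. Each edge $e$ has a direction, a sign $s_e$, and a non-increasing gain function $F_e$ on $[0,\pi]$. There are two kinds of edge.
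\begin{enumerate}
\item If $S_{jk}\neq0$, there is a \emph{link} $k^+\to j^-$ with the sign of $S_{jk}$, and
\[
F_e(\theta)=\beta_j|S_{jk}|\cos\theta.
\]
\item If $\alpha_k>0$, there is a positive \emph{subsystem edge} $k^-\to k^+$, and
\[
F_e(\theta)=\bigl(1+(\beta_k/\alpha_k-1)\sin^2(\theta/2)\bigr)^{-1}.
\]
\end{enumerate}
Given a vector $\theta$ of angles $\theta_e\in[0,\pi]$, let $F(\theta)$ be the matrix whose $(v,w)$ entry is $F_e(\theta_e)$ if there is an edge $e:w\to v$, and zero otherwise. Call $\theta$ \emph{sustaining} if there is a non-zero vector $r\geq0$ such that
\begin{equation}\label{eq:sus}
r_v\leq(F(\theta)r)_v\quad\text{whenever }r_v>0.
\end{equation}
When $F(\theta)$ is non-negative, this just says that $\rho(F(\theta))\geq1$. A sustaining vector remains sustaining if any of its entries are decreased.

A \emph{circuit} is a cycle of $\Gr$ with the directions ignored. Self-loops and pairs of parallel edges count as circuits. The sign of a circuit or path is the product of the signs of its edges. \emph{Switching} at a vertex reverses the sign of every edge with exactly one end there. A \emph{minor} is obtained by switching, deleting edges and isolated vertices, and contracting positive edges that are not self-loops, again ignoring directions. Odd-$K_4$ is the complete graph on four vertices with all edges negative. Odd-$K_3^2$ has three vertices, each pair being joined by one positive and one negative edge.

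\begin{theorem}\label{thm:1}
For $S$ and $\Delta_1,\ldots,\Delta_n$ as above, consider the following conditions.
\begin{enumerate}[(i)]
\item $I-\diag(z_1,\ldots,z_n)S$ is invertible for all $z_k\in\Delta_k$.
\item There are $\lambda_k>0$ such that $\sum_k\lambda_k\sigma_k((Sy)_k,y_k)<0$ for all non-zero $y\in\R^n$.
\item No sustaining vector $\theta$ satisfies
\begin{equation}\label{eq:circ}
\sum_{e\in C}\theta_e\geq\pi\quad\text{for every negative circuit }C.
\end{equation}
\end{enumerate}
In every network, (iii) implies (ii) and (ii) implies (i). If $\Gr$ has no odd-$K_4$ minor, then (ii) and (iii) are equivalent. If $\Gr$ has neither an odd-$K_4$ nor an odd-$K_3^2$ minor, then all three are equivalent.
\end{theorem}

The proof shows that the three conditions differ only in the angles they allow. Let $\A_*$ be the set of $\theta$ that satisfy \eqref{eq:circ}. For $m\geq2$, let $\A_m$ be the set of $\theta$ for which there are unit vectors $p_v\in\R^m$ with
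\begin{equation}\label{eq:real}
\angle(p_v,s_ep_w)\leq\theta_e\quad\text{for every edge }e:w\to v.
\end{equation}
These sets increase with $m$, and are constant once $m$ reaches the number of vertices. Denote their union by $\A_\infty$. All of these sets are compact, and they are defined for any signed graph.

\begin{lemma}\label{lem:angles}
The set $\A_m$ contains a sustaining vector if and only if there are $y_1,\ldots,y_n\in\R^m$, not all zero, such that
\begin{equation}\label{eq:sig}
\sigma_j(u_j,y_j)\geq0\quad\text{for all }j,\qquad\text{where }u_j=\textstyle\sum_kS_{jk}y_k.
\end{equation}
Moreover (i), (ii) and (iii) fail exactly when $\A_2$, $\A_\infty$ and $\A_*$, respectively, contain a sustaining vector.
\end{lemma}

\begin{proof}
Consider first a single subsystem, with the index omitted. If $y=0$ then $\sigma(u,y)=\alpha\beta|u|^2\geq0$. Otherwise write $y=rp$ with $r>0$ and $|p|=1$. If $\alpha=0$, then
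\begin{equation}\label{eq:loc1}
\sigma(u,y)\geq0\iff r\leq\beta\ip{u}{p}.
\end{equation}
If $\alpha>0$, put $c=(1/\beta-1/\alpha)/2$ and $R=(1/\beta+1/\alpha)/2$, so that
\[
\sigma(u,y)=\alpha\beta\bigl(|u-cy|^2-R^2r^2\bigr).
\]
This is non-negative if and only if $\ip{u-cy}{p'}\geq Rr$ for some unit vector $p'$. The gain function of the subsystem edge satisfies $R+c\cos\theta=1/(\beta F_e(\theta))$. Hence
\begin{equation}\label{eq:loc2}
\sigma(u,y)\geq0\iff r\leq F_e(\angle(p,p'))\,\beta\ip{u}{p'}\ \text{ for some unit }p'.
\end{equation}
Next, if $y_k=r_{k^+}p_{k^+}$ for all $k$ and equality holds in \eqref{eq:real}, then
\begin{equation}\label{eq:sum}
\beta_j\ip{u_j}{p_{j^-}}=(F(\theta)r)_{j^-}.
\end{equation}

Suppose that \eqref{eq:sig} holds, and write $y_k=r_{k^+}p_{k^+}$ with $r_{k^+}=|y_k|$. If $\alpha_k>0$ and $y_k\neq0$, let $p_{k^-}$ be the vector $p'$ from \eqref{eq:loc2}, and let $r_{k^-}=\beta_k\ip{u_k}{p'}>0$. If $y_k=0$, let $r_{k^-}=0$ and choose the unit vectors $p_{k^\pm}$ arbitrarily. Define $\theta$ by equality in \eqref{eq:real}. Then \eqref{eq:loc1}--\eqref{eq:sum} give \eqref{eq:sus}.

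Conversely, let $\theta\in\A_m$ be sustaining. After decreasing $\theta$ we may assume equality in \eqref{eq:real}. Put $y_k=r_{k^+}p_{k^+}$. These are not all zero, since by \eqref{eq:sus} $r_{j^-}>0$ forces some $r_{k^+}>0$. If $y_k\neq0$, then \eqref{eq:sus} also forces $r_{k^-}>0$, and so $r_{k^-}\leq\beta_k\ip{u_k}{p_{k^-}}$ by \eqref{eq:sum}. Now \eqref{eq:loc1}, or \eqref{eq:loc2} together with \eqref{eq:sus} at $k^+$, gives $\sigma_k(u_k,y_k)\geq0$. This proves the first claim.

Condition (i) fails if and only if $y=\diag(z_1,\ldots,z_n)Sy$ for some $z_k\in\Delta_k$ and some non-zero $y\in\Cx^n$. This is \eqref{eq:sig} with $m=2$.

For (ii) we use a standard separation argument, as in \cite{BBP78}. Write $\sigma_k((Sy)_k,y_k)=y^{\mathsf T}Q_ky$ with $Q_k$ symmetric. If $X$ is the Gram matrix of $y_1,\ldots,y_n$, then \eqref{eq:sig} reads $\tr(Q_kX)\geq0$ for all $k$. With $X\neq0$ this contradicts (ii). If instead \eqref{eq:sig} has no non-zero solution for any $m$, then the compact convex set
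\[
\{(\tr(Q_1X),\ldots,\tr(Q_nX)):X\succeq0,\ \tr X=1\}
\]
is disjoint from the non-negative orthant. Strict separation gives $\lambda_k\geq0$ with $\sum_k\lambda_kQ_k\prec0$, and a small perturbation makes every $\lambda_k$ positive. The claim about (iii) holds by definition.
\end{proof}

The next lemma collects the known facts that we need about these sets.

\begin{lemma}[Gerards, Tanigawa]\label{lem:graph}
Every signed graph has $\A_2\subseteq\A_\infty\subseteq\A_*$. If it has no odd-$K_4$ minor, then $\A_\infty=\A_*$. If it also has no odd-$K_3^2$ minor, then $\A_2=\A_*$.
\end{lemma}

\begin{proof}
Walk around a negative circuit, multiplying each $p_v$ by the signs of the edges passed so far. This gives a chain of unit vectors that ends at the antipode of its starting point. The triangle inequality for angles then gives \eqref{eq:circ}. The second claim is \cite[Theorem 3.2]{Tan16}, whose coordinates are $\theta_e/\pi$ on positive edges and $1-\theta_e/\pi$ on negative edges. Self-loops can be ignored, since in each of our sets they impose only that $\theta_e=\pi$ when $e$ is negative.

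The third claim is also in \cite{Tan16}. We give a short derivation from the orientation theorem of Gerards \cite{Ger94}. That theorem says that an undirected graph can be oriented so that on every circuit the numbers of forward and backward edges differ by at most one, unless it contains one of two subgraphs. The first is a subdivision of $K_4$ in which all four triangles have odd length. The second consists of three circuits of odd length joined in a ring by three disjoint paths, possibly of length zero.

Replace each negative edge by a path of length three, and each positive edge by a path of length four. Negative circuits become exactly the circuits of odd length, so the two subgraphs would give an odd-$K_4$ and an odd-$K_3^2$ minor respectively. The orientation therefore exists. Let $\omega_e$ be the number of forward edges minus the number of backward edges on the path replacing $e$. Then $s_e=(-1)^{\omega_e}$. The sum of the $\omega_e$ around a circuit, signed by the direction of traversal, is $0$ if the circuit is positive and $\pm1$ if it is negative.

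Given $\theta\in\A_*$, replace each edge $e:w\to v$ by an arc $w\to v$ of length $\theta_e+\pi\omega_e$ and an arc $v\to w$ of length $\theta_e-\pi\omega_e$. By \eqref{eq:circ}, no directed cycle has negative length. Shortest path distances therefore provide real numbers $\phi_v$ with
\[
|\phi_v-\phi_w-\pi\omega_e|\leq\theta_e\quad\text{for every }e:w\to v.
\]
The vectors $p_v=\exp(i\phi_v)$ satisfy \eqref{eq:real}, so $\theta\in\A_2$.
\end{proof}

Theorem~\ref{thm:1} follows by combining Lemmas~\ref{lem:angles} and~\ref{lem:graph}.

\begin{remark}
Suppose that $\Gr$ has neither minor, and that each link gain is only known to lie between $0$ and $S_{jk}$. Then (i) holds for all such gains if and only if
\[
\max_{\theta\in\A_*}\rho\bigl(F(\theta)_+\bigr)<1.
\]
Indeed, \eqref{eq:sus} for a weakened network gives $r\leq F(\theta)_+r$, where $\theta_e=\pi$ on absent links. In the other direction, delete the links with $\theta_e>\pi/2$ and use a Perron vector. The network small gain condition is the same inequality with $\theta=0$.
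\end{remark}

\subsection{Stability criteria for networks}\label{sec:2}

Say that a subsystem is \emph{admissible} if for each of its trajectories there is a constant $b_k\geq0$, such as an initial storage, with
\begin{equation}\label{eq:diss}
\int_0^T\sigma_k(u_k(\tau),y_k(\tau))\,d\tau\geq-b_k\quad\text{for all }T\geq0.
\end{equation}
The signals are locally square integrable and take values in a Euclidean space common to all subsystems. Admissible subsystems may be nonlinear and time-varying.

\begin{corollary}\label{cor:1}
If $\Gr$ has neither an odd-$K_4$ nor an odd-$K_3^2$ minor, then each of the following is equivalent to the conditions of Theorem~\ref{thm:1}.
\begin{enumerate}[(a)]
\item $(I-GS)^{-1}G$ exists and is stable whenever $G=\diag(G_1,\ldots,G_n)$, with each $G_k$ scalar, real rational, proper and stable, and with Nyquist diagram in $\Delta_k$.
\item There is a constant $M$ such that, for all admissible subsystems, all solutions of \eqref{eq:net} and all $T$,
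\[
\int_0^T|y|^2\leq M\Bigl(\int_0^T|d|^2+\sum_kb_k\Bigr).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If (ii) holds, there are $\varepsilon,M'>0$ such that $\sum_k\lambda_k\sigma_k(u_k,y_k)\leq-\varepsilon|y|^2+M'|d|^2$ whenever $u=Sy+d$. Integrating gives (b). If (i) holds then so does (a), because by the maximum principle $G_k$ maps the extended closed right half-plane into $\Delta_k$.

Suppose that (i) fails at $z_1,\ldots,z_n$. All-pass interpolation, as in \cite[Lemma 1]{Pat23}, gives functions $G_k$ as in (a) with $G_k(i)=z_k$. If $P=(I-GS)^{-1}G$ were stable, the identity $(I-GS)(I+PS)=I$ would hold at $i$, where its first factor is singular. So (a) fails. These $G_k$ are admissible, and the network has a non-zero sinusoidal solution with $d=0$. So (b) fails too.
\end{proof}

The proof shows that (i) is equivalent to (a) on every graph. When (ii) fails but (i) holds, time-varying subsystems can do what scalar LTI ones cannot. This phenomenon is well known \cite{MT93,Sha94}. In the output strictly passive case, first order subsystems suffice.

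\begin{lemma}\label{lem:tv}
Suppose that all $\alpha_k=0$, and that (ii) fails for $tS$ with some $0<t<1$. Then there are admissible, scalar, linear periodic subsystems of order at most one for which \eqref{eq:net} has an exponentially growing solution with $d=0$.
\end{lemma}

\begin{proof}
Take a non-zero solution $y_k=r_kp_k\in\R^m$ of \eqref{eq:sig} for $tS$, with $r_k\geq0$ and $|p_k|=1$. Use the zero system where $r_k=0$, and discard these indices. By \eqref{eq:loc1} there are $\gamma_j\in(0,\beta_j]$ such that the matrix $W_{jk}=\gamma_jS_{jk}\ip{p_j}{p_k}$ satisfies $Wr=r/t$. Let $\psi_k$ have period one, and equal $\sqrt m$ times the $l$th coordinate of $p_k$ on $[(l-1)/m,l/m)$. The subsystem
\[
\dot x_k=\varepsilon\psi_k(\gamma_ku_k-y_k),\qquad y_k=\psi_kx_k
\]
satisfies \eqref{eq:diss}, with storage $\beta_kx_k^2/(2\varepsilon\gamma_k)$. The mean of $\psi_j\psi_k$ is $\ip{p_j}{p_k}$, so the closed loop has monodromy matrix $I+\varepsilon(W-I)+O(\varepsilon^2)$. For small $\varepsilon>0$ this has an eigenvalue outside the closed unit disk.
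\end{proof}

\subsection{Converse results}\label{sec:3}

A minor cannot by itself force a gap between (i) and (ii). Three output strictly passive subsystems can have odd-$K_3^2$ as their graph, yet (i) and (ii) agree when $n\leq3$ \cite{Doy82}. But the Secant Criterion is exact for loops of every length, and so we ask for exactness at every length of the branches.

Throughout this subsection we assume that
\begin{equation}\label{eq:ass}
S\text{ is irreducible},\qquad\rho(B|S|)=1,\qquad\alpha_k=\kappa\beta_k\ \text{ with }0\leq\kappa<1,
\end{equation}
where $B=\diag(\beta_1,\ldots,\beta_n)$. The second condition is a normalisation. The third says that the disks are scaled copies of a single disk, as in \cite{Pat23}, and that this disk is not centred at the origin.

A \emph{lengthening} of the network inserts $N_e\geq0$ new subsystems in series into each edge $e$. Each new subsystem has the disk with diameter $[-\kappa,1]$, and is driven by its predecessor with unit gain. On a link, the original gain is applied after the new subsystems. On a subsystem edge, they follow the original subsystem, and the last one takes over its outgoing links. This subdivides $\Gr$. It cannot create either of our minors, since all of their vertices have degree at least three.

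Let $g_2$, $g_\infty$ and $g_*$ be the infima of the $t>0$ for which $tS$ violates (i), (ii) and (iii) respectively. A sustaining vector remains sustaining when $t$ increases, so each condition holds below its gain margin and fails above it. The margin given by the network small gain condition is $1/\rho(B|S|)=1$. This remains true after lengthening, because a positive fixed vector of $B|S|$ extends along the cascades. Thus $g_2-1$ is the true improvement on the small gain margin for scalar LTI subsystems, and $g_\infty-1$ is the part that dissipativity certifies.

\begin{theorem}\label{thm:2}
Assume \eqref{eq:ass}.
\begin{enumerate}[(a)]
\item Every lengthening has $g_2=g_\infty$ if and only if $\Gr$ has neither an odd-$K_4$ nor an odd-$K_3^2$ minor. Otherwise some lengthening has
\[
g_2-1>1.08\,(g_\infty-1)>0.
\]
\item Every lengthening has $g_\infty=g_*$ if and only if $\Gr$ has no odd-$K_4$ minor. Otherwise some lengthening has $g_\infty-1>1.38\,(g_*-1)>0$.
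\end{enumerate}
\end{theorem}

We need two lemmas. The first collapses a cascade to a single edge.

\begin{lemma}\label{lem:series}
Suppose that the graph of a network arises from a signed directed multigraph $\K$ by subdividing each edge $e$ into a directed path of the same sign. Define
\[
H_e(\Theta_e)=\max\Bigl\{\prod_lF_l(\theta_l)_+:\ \theta_l\in[0,\pi],\ \sum_l\theta_l\geq\Theta_e\Bigr\},
\]
where $l$ runs over that path, and suppose that $H_e(\pi)>0$ for all $e$. Let $H(\Theta)$ have entries $\sum_{e:w\to v}H_e(\Theta_e)$ in position $(v,w)$. Then for $\bullet\in\{2,\infty,*\}$, the set $\A_\bullet$ of the network contains a sustaining vector if and only if $\rho(H(\Theta))\geq1$ for some $\Theta\in\A_\bullet(\K)$.
\end{lemma}

\begin{proof}
Let $\theta\in\A_\bullet$ and $r$ satisfy \eqref{eq:sus}, and put $\Theta_e=\min\{\pi,\sum_l\theta_l\}$. Then $\Theta\in\A_\bullet(\K)$, by \eqref{eq:circ} or by the triangle inequality. At each internal vertex of a path, $r$ is at most $F_l(\theta_l)_+$ times its value at the preceding vertex. Hence the restriction of $r$ to $\K$ is non-zero and satisfies $r\leq H(\Theta)r$. It follows that $\rho(H(\Theta))\geq1$.

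Conversely, let $r\geq0$ be a Perron vector of $H(\Theta)$. On each path take maximising angles $\theta_l$, for which all factors $F_l(\theta_l)$ are positive. Extend $r$ along the path by multiplying by these factors. Then \eqref{eq:sus} holds. If $\Theta\in\A_*(\K)$, then clearly $\theta\in\A_*$. If $\Theta\in\A_m(\K)$, place points along a shortest great circle arc from $p_w$ to $s_ep_v$, with spacings at most $\theta_l$. Multiplying each point by the signs of the preceding edges of the path shows that $\theta\in\A_m$.
\end{proof}

The second lemma extends the expansion $\sec(\pi/N)-1\sim\pi^2/(2N^2)$ to networks. For positive edge weights $c$, define the energies
\[
E_\bullet(c)=\min_{\theta\in\A_\bullet}\sum_ec_e\theta_e^2,\qquad\bullet\in\{2,\infty,*\}.
\]
They are positive if the graph has a negative circuit. Under \eqref{eq:ass}, $F(0)$ is irreducible with spectral radius one. Let $\xi$ and $\eta$ be positive right and left Perron vectors with $\eta^{\mathsf T}\xi=1$, and put $q_e=\eta_vF_e(0)\xi_w>0$ for $e:w\to v$.

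\begin{lemma}\label{lem:limit}
Assume \eqref{eq:ass} and fix $a_e>0$. Put $c_e=q_e/a_e$ and $\ell=(1+\kappa)/(1-\kappa)$. The margins of the lengthening with $N_e=\lceil Na_e\rceil$ satisfy
\[
\lim_{N\to\infty}N^2(g_\bullet-1)=\frac{E_\bullet(c)}{2\ell\sum_eq_ea_e},\qquad\bullet\in\{2,\infty,*\},
\]
where the energies are those of the original graph $\Gr$.
\end{lemma}

\begin{proof}
Fix $x\in\R$, scale all links by $t=1+x/N^2$, and apply Lemma~\ref{lem:series} with $\K=\Gr$. The error terms below are uniform in $\Theta$. The path replacing $e$ has $Na_e+O(1)$ links, so
\[
H_e(0)=F_e(0)\bigl(1+xa_e/N+O(N^{-2})\bigr).
\]
Near zero, each normalised gain function $f_l=F_l/F_l(0)$ on this path satisfies
\[
\log f_l(\theta)=-\theta^2/(2\ell_l)+O(\theta^4),
\]
where $\ell_l=1$ for a link and $\ell_l=2\kappa/(1-\kappa)$ for a subsystem edge. Since $\kappa<1$, there is also a $c_0>0$ with $f_l(\theta)_+\leq\exp(-c_0\theta^2)$ on $[0,\pi]$. Let $\Lambda=\sum_l\ell_l=\ell Na_e+O(1)$.

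The choice $\theta_l=\Theta_e\ell_l/\Lambda$ gives $\sum_l\log f_l(\theta_l)=-\Theta_e^2/(2\Lambda)+O(N^{-3})$. In particular $H_e(\pi)>0$ for large $N$. A maximising choice does at least as well, so it has $\sum_l\theta_l^2=O(N^{-1})$, and hence $\sum_l\theta_l^4=O(N^{-2})$. By the Cauchy--Schwarz inequality it also has $\sum_l\theta_l^2/\ell_l\geq\Theta_e^2/\Lambda$. Therefore
\[
H_e(\Theta_e)=F_e(0)\Bigl(1+\frac{xa_e}{N}-\frac{\Theta_e^2}{2\ell Na_e}+O(N^{-2})\Bigr).
\]
The Perron eigenvalue of $F(0)$ is simple, so first order perturbation gives
\[
\rho(H(\Theta))=1+\frac1N\Bigl(x\sum_eq_ea_e-\frac1{2\ell}\sum_ec_e\Theta_e^2\Bigr)+O(N^{-2}).
\]
Maximise over $\Theta\in\A_\bullet$. For large $N$ the maximum exceeds one if $x$ is above the claimed limit, and is less than one if $x$ is below it. The result follows from Lemmas~\ref{lem:angles} and~\ref{lem:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
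In the absence of the minors, the equalities follow from Theorem~\ref{thm:1}. Every positive weight vector $c$ arises in Lemma~\ref{lem:limit}, by taking $a_e=q_e/c_e$. It therefore suffices to find positive weights with $E_2>1.08E_\infty$ in case (a), and with $E_\infty>1.38E_*$ in case (b). We do this first for the minors themselves, with unit weights.

\emph{Odd-$K_4$.} The negative circuits are the triangles, so $\theta_e=\pi/3$ gives $E_*\leq2\pi^2/3$. For four unit vectors, $|\sum_vp_v|^2\geq0$ shows that the mean of $\cos\theta_e=-\ip{p_v}{p_w}$ over the six edges is at most $1/3$. The function $\arccos^2$ is decreasing and convex, since its derivative at $\cos\theta$ is $-2\theta/\sin\theta$. Jensen's inequality, with equality for the regular tetrahedron, gives
\[
E_\infty=6\arccos^2(1/3)=9.091\ldots>1.38\cdot2\pi^2/3.
\]
Four unit vectors in the plane cut the circle into arcs of lengths $\delta_1,\ldots,\delta_4$ with sum $2\pi$. The four edges between cyclically consecutive vectors have angles $|\pi-\delta_l|$. Since $\sum_l(\pi-\delta_l)=2\pi$, we get $E_2\geq\pi^2>1.08E_\infty$.

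\emph{Odd-$K_3^2$.} Two vectors at angle $\pi/2+\delta$ contribute $\pi^2/2+2\delta^2$ through their two edges. An orthonormal triple therefore gives $E_\infty=3\pi^2/2$. In the plane, the three oriented angles sum to zero modulo $\pi$, and each equals $\pi/2\pm\delta_l$ modulo $\pi$. Hence
\begin{equation}\label{eq:three}
|\delta_1|+|\delta_2|+|\delta_3|\geq\pi/2,
\end{equation}
and $E_2\geq3\pi^2/2+\pi^2/6=\tfrac{10}{9}E_\infty$.

\emph{From the minor to $\Gr$.} Switching and deleting isolated vertices change none of the sets $\A_\bullet$. Deleting an edge $e$ replaces each set by its projection, since we may always take $\theta_e=\pi$. The energies after deletion are thus the limits of the original ones as $c_e\to0$.

Contracting a positive edge $e$ replaces each set by its section $\theta_e=0$. For $\A_2$ and $\A_\infty$ this is clear from \eqref{eq:real}. For $\A_*$, note that each negative circuit of the contracted graph comes from a negative circuit of the original one, and that the image of a negative circuit contains a negative circuit. By compactness, the energies after contraction are the limits of the original ones as $c_e\to\infty$.

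A strict inequality between energies can therefore be carried back through each operation, keeping all weights positive and finite.
\end{proof}

If $\kappa=0$ and $g_\infty<t<g_2$, then the network $tS$ is stable for all scalar LTI subsystems as in Corollary~\ref{cor:1}(a), but is destabilised by the periodic subsystems of Lemma~\ref{lem:tv}. We now determine how large this range can be for long cascades.

\begin{theorem}\label{thm:3}
Assume \eqref{eq:ass}, and that $\Gr$ has a negative circuit. For any fixed $a_e>0$, the lengthenings with $N_e=\lceil Na_e\rceil$ satisfy
\begin{equation}\label{eq:ratio}
\lim_{N\to\infty}\frac{g_2-1}{g_\infty-1}\leq2\pi^2\bigl(1+\log(4n)\bigr),
\end{equation}
where $n$ is the number of subsystems before lengthening. Conversely, there is a $c_1>0$ such that for every sufficiently large square $n$, some such network with $\kappa=0$ and some choice of the $a_e$ give a limit of at least $c_1\log n$.
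\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, the limit equals $E_2(c)/E_\infty(c)$.

\emph{Upper bound.} We use Gaussian rounding, in the spirit of \cite{GW95}. Let unit vectors $p_v$, with edge angles $\theta_e$, attain $E_\infty$. Put $z_v=\sum_l\zeta_l(p_v)_l$, where the $\zeta_l$ are independent standard complex Gaussians. Each $|z_v|^2$ is exponentially distributed with mean one, and there are at most $2n$ vertices. So the event $\Omega$ that $|z_v|^2\geq1/(4n)$ for all $v$ has probability at least $1/2$.

For an edge $e:w\to v$, the new angle $\theta_e'=\angle(z_v,s_ez_w)$ is at most $\pi|z_v-s_ez_w|/|z_v|$. Also $s_ez_w=z_v\cos\theta_e+\zeta\sin\theta_e$, with $\zeta$ a standard complex Gaussian independent of $z_v$. Hence
\[
\mathbb E\bigl[(\theta_e')^2\mathbf 1_\Omega\bigr]\leq\pi^2\Bigl((1-\cos\theta_e)^2+\sin^2\theta_e\int_{1/(4n)}^\infty\frac{e^{-x}}{x}\,dx\Bigr).
\]
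The integral is at most $1+\log(4n)$, and $(1-\cos\theta_e)^2+\sin^2\theta_e\leq\theta_e^2$. Summing with the weights $c_e$ and conditioning on $\Omega$ proves \eqref{eq:ratio}.

\emph{Lower bound.} We use a grid on the Klein bottle, on which every planar configuration has a vortex. The logarithmic cost of vortices \cite{BBH94}, and their detection by local averaging \cite{BN95}, are classical ideas.

Let $n=L^2$ with $L>8$, and index the subsystems by $(x,y)\in\{0,\ldots,L-1\}^2$. Inside the square, take positive links $(x,y)\to(x+1,y)$ and $(x,y)\to(x,y+1)$. Close the grid with negative links $(L-1,y)\to(0,y)$ and positive links $(x,L-1)\to(L-1-x,0)$. With $\kappa=0$, $\beta_k=1$ and all gains of modulus $1/2$, \eqref{eq:ass} holds. Take $a_e=q_e$, so that $c_e=1$.

A choice of unit vectors extends uniquely to a function $f$ on $\Z^2$ with
\begin{equation}\label{eq:sym}
f(x+L,y)=-f(x,y),\qquad f(x,y+L)=f(L-1-x,y).
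\end{equation}
The edge angles are the angles between adjacent values of $f$. Each occurs four times on the torus $(\Z/2L\Z)^2$. The function
\[
f=(\sin\phi,\ \cos\phi\cos\psi,\ \cos\phi\sin\psi),\qquad\phi=\frac{\pi(x+1/2)}{L},\quad\psi=\frac{\pi y}{L},
\]
satisfies \eqref{eq:sym}, and its $2L^2$ edge angles are at most $\pi/L$. So $E_\infty\leq2\pi^2$.

Now let $f$ take values in the unit circle and attain $E_2$. For an integer $8\leq h<L$, let $f_h$ be its moving average over $\{-h,\ldots,h\}^2$. Then $f_h$ satisfies \eqref{eq:sym}, and its adjacent values differ by less than $1/h$.

We claim that $|f_h|\leq1/4$ somewhere. If not, the principal increments of the argument of $f_h$ between adjacent points have modulus less than $\pi/2$. They therefore sum to zero around each unit square, and are the increments of a real function on $\Z^2$. The increase of this function from $(x,y)$ to $(x+L,y)$ is an odd multiple of $\pi$. It changes by less than $\pi$ between adjacent $(x,y)$, so it is constant. But by \eqref{eq:sym} it has opposite signs on the rows $y=0$ and $y=L$. This contradiction proves the claim.

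It follows that $|f_h|\leq1/2$ on a square of side $2\lfloor h/8\rfloor+1\geq h/8$. Since $|f|=1$, we obtain
\begin{equation}\label{eq:core}
\|f-f_h\|^2\geq h^2/256,
\end{equation}
where $\|\cdot\|^2$ is the sum of squared moduli over the torus. At frequency $\nu\in(-\pi,\pi]^2$, the Fourier multiplier of $f\mapsto f-f_h$ has modulus at most $\min\{h^2|\nu|^2,2\}$. Splitting the following sum at $h=1/|\nu|$ gives
\[
\sum_{h\geq1}h^{-3}\min\{h^4|\nu|^4,4\}\leq7|\nu|^2\leq\frac{7\pi^2}{4}\bigl(|e^{i\nu_1}-1|^2+|e^{i\nu_2}-1|^2\bigr).
\]
The squared differences between adjacent values of $f$ sum to at most $4E_2$ over the torus. Hence \eqref{eq:core} and Parseval's identity give
\[
\frac{\log(L/8)}{256}\leq\sum_{h=8}^{L-1}\frac{\|f-f_h\|^2}{h^3}\leq7\pi^2E_2.
\]
Together with $E_\infty\leq2\pi^2$, this completes the proof.
\end{proof}

\subsection{Numerical example}\label{sec:4}

Let every disk have diameter $[0,1]$. Arrange three subsystems, the hubs, in a ring. Connect each hub to the next by two parallel branches of opposite sign, each containing two subsystems, and let every link have gain $\pm t$. This is a ring of three incoherent feedforward loops. It has $15$ subsystems, and its graph is a subdivision of odd-$K_3^2$. The small gain condition is $t^3<1/2$.

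Each branch has three links, so concavity of $\log\cos$ gives $H_e(\Theta)=t^3\cos^3(\Theta/3)$ in Lemma~\ref{lem:series}. If the unit vectors at consecutive hubs make an angle $\pi/2+\delta$, then the gain between them is
\[
t^3\cos^3\Bigl(\frac\pi6+\frac\delta3\Bigr)+t^3\cos^3\Bigl(\frac\pi6-\frac\delta3\Bigr)=\frac{3\sqrt3}{4}\,t^3\cos\frac\delta3,
\]
and $\rho(H)$ is the geometric mean of the three such gains. Orthonormal vectors are optimal, so (ii) holds if and only if
\[
t^3<\frac{4}{3\sqrt3}\approx0.770.
\]
In the plane \eqref{eq:three} applies. By concavity, the best choice is $\delta_l=\pi/6$, which is attained by three equally spaced vectors. So (i) holds if and only if
\[
t^3<\frac{4}{3\sqrt3}\sec\frac{\pi}{18}\approx0.782.
\]
Strictly between these thresholds the network tolerates all scalar LTI subsystems in the disks, but not the periodic ones of Lemma~\ref{lem:tv}. With two hubs instead of three, neither minor is present and both thresholds are $4/(3\sqrt3)$.

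\subsection{Relation to known classes of networks}\label{sec:5}

The hypothesis of Theorem~\ref{thm:1} can often be checked by inspection.
\begin{enumerate}
\item \emph{Single loops.} Here $\Gr$ is a circuit, and the disks may have different shapes. For a negative loop with $n\geq2$ and all $\alpha_k=0$, condition (iii) says that $\prod_k\beta_k(\cos\theta_k)_+<1$ whenever $\sum_k\theta_k\geq\pi$. This is the Secant Criterion.

\item \emph{Cacti.} If every edge of $\Gr$ lies on at most one circuit, the same is true of every minor, so both minors are absent. This covers the output strictly passive networks of \cite{BH83,Arc11}.

\item \emph{Positive networks with one controlling subsystem.} Suppose that $S$ is non-negative outside one row, or outside one column. Then a single vertex meets every negative circuit. This property passes to minors, and neither graph in Figure~\ref{fig:1} has it. So (i) and (ii) agree however densely the network is connected, and whatever the signs in the exceptional row or column. The branched pathway of \cite{AS08} is an example.

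\item \emph{Networks on an annulus.} Suppose that $\Gr$ is drawn without crossings on an annulus, so that a circuit is negative exactly when it encircles the hole. This allows, for example, cylindrical grids of negative loops with positive lateral coupling. Signed crossings of a radial cut provide integers $\omega_e$ whose circuit sums are as in the proof of Lemma~\ref{lem:graph}, and after switching $s_e=(-1)^{\omega_e}$. Hence $\A_2=\A_*$, and all three conditions agree.

\item \emph{The structured singular value.} If $\alpha_k=\beta_k$, the gain of the subsystem edge does not depend on its angle. That angle can be set to $\pi$, so the edge may be deleted before looking for minors. Taking all $\alpha_k=\beta_k=1$ and scaling $S$ shows that, for independent complex scalar uncertainties,
\[
\mu(S)=\inf\{\|DSD^{-1}\|_2:D\text{ positive diagonal}\}
\]
whenever the signed bipartite graph on the rows and columns of the real matrix $S$ has neither minor. This extends the equality for non-negative matrices in \cite{CS16}, in the case of scalar blocks.
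\end{enumerate}

\begin{remark}
For a single loop, \cite{Pat23} also allows disks that omit the origin. Theorem~\ref{thm:1} does not extend to these. Give a hub the disk $|z-1|\leq\varepsilon$, and attach three loops to it. Let each have gain $-8/3$ and contain two subsystems whose disks have diameter $[0,1]$. Every circuit passes through the hub, so neither minor is present.

A product of two points of the disk with diameter $[0,1]$ has real part at least $-1/8$, with equality only at $(-1\pm i\sqrt3)/8$. Three such products cannot sum to $-3/8$, so by compactness (i) holds for small $\varepsilon$. In $\R^3$, however, let the hub have a unit output $p$. Turning twice by $\pi/3$ gives loop outputs $(-p+\sqrt3p_l)/8$, where $p_1,p_2,p_3$ are unit vectors orthogonal to $p$ with sum zero. The input of the hub is then $p$. All supply rates are non-negative, so no certificate exists.
\end{remark}

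\section{Conclusions}

For bounded disks with real centres that contain the origin, the exactness of the Secant Criterion extends to every network whose signed graph excludes odd-$K_4$ and odd-$K_3^2$. On these networks, stability for all scalar LTI subsystems implies stability for all admissible nonlinear, time-varying and multivariable ones. For strongly connected networks with a common off-centre disk shape, these are the only patterns that are exact for all gains and branch lengths, and the worst loss in the limit of long branches is logarithmic. A converse for disks centred at the origin, and a version of the logarithmic bound for cascades of fixed length, are not proved here.

\end{document}
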